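# Short Proofs for Continuous-time Dynamic Shortest Paths with Negative Transit Times

Claude

*Autonomous unpublished manuscript*

**Abstract** Koch and Nasrabadi proved strong duality for a linear program in measures that describes dynamic shortest paths with transit times of either sign. Their theorem assumes rational transit times, bounded time windows, piecewise analytic and lower semi-continuous costs, and no negative dynamic cycle. We give a short proof for every such instance that has a source-sink path. We solve one static shortest path problem in a finite network and extend its node labels to all times by an explicit formula. We also give a short proof of their correspondence between extreme points and dynamic paths, which holds for finite flows and arbitrary real transit times.

**Keywords** Shortest Path Problem · Linear Programming in Measure Spaces · Extreme Points · Duality Theory · Time-expanded Networks

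**Mathematics Subject Classification** 90C35 · 90C46 · 05C38 · 60J05

## 1 Introduction

In a dynamic shortest path problem, a traveler must get from a source at time 0 to a sink at time Θ as cheaply as possible. Arcs take time to cross, their costs depend on when they are entered, and the traveler may wait at nodes. Transit times may be negative, as they are in residual networks.

The static problem is governed by two facts: paths are the extreme points of a linear program, and node labels certify optimality. This paper gives short proofs of their continuous-time counterparts.

**Related Literature** Philpott [10] introduced the linear program in measures and treated positive transit times. Koch and Nasrabadi [4] allowed transit times of either sign. They characterized the extreme points [4, Theorem 1] and proved strong duality under the assumptions recalled in Section 4 [4, Theorem 2]. These two topics also appear in the separate preprints [5,6].

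The duality proof in [4] introduces locally shortest paths and shows that they are finite in number up to an equivalence. It then improves an arbitrary path by repeated shifting, and uses a second equivalence relation to prove that the distance labels are piecewise analytic. The method is reused for minimum cost flows in [7]. Pullan [11] proved strong duality for separated continuous linear programs with piecewise analytic data by a different approach.

The extreme point proof in [4] treats the continuous and discrete parts of a flow by two separate search algorithms. Related decomposition theorems are due to Smirnov [13] for vector measures, Lovász [8] for flows on measurable spaces, and Graf, Harks and Schwarz [3] for integrable dynamic flows with nonnegative travel times.

**Our Contribution** Both theorems below are due to Koch and Nasrabadi. Our contribution is their proofs, which use none of the results just cited. Section 2 fixes the model.

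Section 3 characterizes the extreme points. We serve each node first-in first-out and follow one random particle. This treats continuous and discrete flow together. Decomposing a flow by a return arc and a random walk is an idea found in the proof of [8, Theorem 4.17]. The bound on the expected number of visits is the classical one for Markov chains [9, Theorem 1.7.6].

Section 4 proves the main result, strong duality, and needs only Lemma 1 from Section 3. From [4] we keep the observation that rational transit times and bounded windows leave only finitely many paths without waiting, up to translation in time. We choose a grid on whose cells the cost of each such path is monotone. Static duality in the time-expanded network [2] on this grid gives the optimal path, and formula (6) gives the dual solution. No analysis of locally shortest paths and no improvement procedure is needed. The proof also dispenses with two hypotheses of [4]: that Θ is rational, and that every node is reachable at every time in its window.

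## 2 Problem description and formulation

Let $G=(V,E)$ be a finite directed graph with transit times $\tau_e\in\mathbb R$, distinct nodes $s,t$, and a time horizon $\Theta\in\mathbb R$. The arc costs $c_e$ are Borel functions of time, and the waiting costs $c_v$ are locally integrable.

A *dynamic walk* $P$ consists of arcs $e_i=(v_i,v_{i+1})$, $1\le i\le n$, and times $\alpha_i\le\beta_i$, $1\le i\le n+1$, with $\alpha_{i+1}=\beta_i+\tau_{e_i}$. We call $[\alpha_i,\beta_i]$ its $i$th *stay*, spent at $v_i$. Its cost is

$$\operatorname{cost}(P)=\sum_{i=1}^n c_{e_i}(\beta_i)+\sum_{i=1}^{n+1}\int_{\alpha_i}^{\beta_i}c_{v_i}(\theta)\,d\theta .$$

The walk is a *dynamic path* if any two stays at the same node are disjoint, except possibly the first and the last. A path with $n\ge1$, $v_1=v_{n+1}$ and $\alpha_1=\beta_{n+1}$ is a *dynamic cycle*. For $s$-$t$-walks and $s$-$t$-paths we always require $\alpha_1=0$ and $\beta_{n+1}=\Theta$.

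### 2.1 LP formulation in measure spaces

We encode supply and demand by a new arc $e_0\notin E$ from $t$ to $s$. It has transit time $-\Theta$ and can be entered only at time $\Theta$. The set of *states* is

$$S:=(E\times\mathbb R)\cup\{o\},\qquad o:=(e_0,\Theta).$$

A state $(e,\theta)$ *leaves* the tail of $e$ at time $\theta$ and *arrives* at its head at time $\theta+\tau_e$.

Let $x$ be a finite nonnegative Borel measure on $S$, with components $x_e(B):=x(\{e\}\times B)$. Its arrivals, departures and storage at a node $v$ are

$$A_v(B):=\sum_{e\text{ into }v}x_e(B-\tau_e),\qquad D_v(B):=\sum_{e\text{ out of }v}x_e(B),\qquad Y_v(\theta):=(A_v-D_v)((-\infty,\theta]),$$

where the sums include $e_0$. We call $x$ a *circulation* if $Y_v\ge0$ for all $v$. Circulations form a convex cone. In this notation, the linear program of [4] reads

$$\begin{aligned}\min\quad&\sum_{e\in E}\int c_e\,dx_e+\sum_{v\in V}\int c_vY_v\,d\theta\\ \text{s.t.}\quad&x\text{ is a circulation with }x(\{o\})=1 .\end{aligned}\tag{LPM}$$

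We denote its objective by $\operatorname{cost}(x)$.

In a circulation, $A_v(\mathbb R)\ge D_v(\mathbb R)$, and both sides sum over $v$ to $x(S)$. Hence $A_v$ and $D_v$ have the same mass $m_v$. In terms of their quantile functions (Appendix A), the condition $Y_v\ge0$ gives

$$\hat A_v(u)\le \hat D_v(u)\qquad\forall u\in(0,m_v).\tag{1}$$

That is, the $u$th departure is no earlier than the $u$th arrival.

We say that a state $q$ *follows* a state $p$, and write $p\to q$, if $p$ arrives at some node at a time $\alpha$ and $q$ leaves that node at a time $\beta\ge\alpha$. For a *closed chain* $p_0\to\dots\to p_n\to p_0$, the sum $\delta_{p_0}+\dots+\delta_{p_n}$ of Dirac measures is a circulation. Indeed, each link adds the indicator function of $[\alpha,\beta)$ to the storage at its node.

Dynamic $s$-$t$-walks $P$ are the same as closed chains

$$o=p_0\to p_1\to\dots\to p_n\to p_{n+1}=o,\qquad p_i=(e_i,\beta_i)\ne o\quad(1\le i\le n).$$

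The *incidence vector* $\chi^P:=\delta_{p_0}+\dots+\delta_{p_n}$ is therefore feasible for (LPM), and $\operatorname{cost}(\chi^P)=\operatorname{cost}(P)$.

## 3 Characterization of extreme points

In this section the transit times are arbitrary real numbers. We start with the easier direction.

**Lemma 1** *If $P$ is a dynamic $s$-$t$-path, then $\chi^P$ determines $P$ and is an extreme point of* (LPM).

*Proof* Since $s\ne t$, all stays at the same node are disjoint. So the states $p_0,\dots,p_n$ are distinct. Among them, only $p_{i-1}$ arrives at $v_i$ during $[\alpha_i,\beta_i]$, and only $p_i$ leaves $v_i$ during that interval. In particular, $p_i$ is the earliest atom of $\chi^P$ that follows $p_{i-1}$. This recovers $P$ from $\chi^P$.

Suppose $\chi^P=\frac12(x+x')$ with $x,x'$ feasible. Then $x$ is concentrated on $\{p_0,\dots,p_n\}$, and its storage $Y$ vanishes wherever that of $\chi^P$ does. Thus $Y_{v_i}$ vanishes just before $\alpha_i$ and at $\beta_i$, which gives

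$$0=Y_{v_i}(\beta_i)-Y_{v_i}(\alpha_i-)=x(\{p_{i-1}\})-x(\{p_i\}).$$

As $x(\{p_0\})=1$, we get $x=\chi^P$. □

For the converse we use extremality in the following form.

**Lemma 2** *Let $x$ be an extreme point of* (LPM). *If $z$ and $x-z$ are circulations, then $z=z(\{o\})\,x$.*

*Proof* Put $\lambda:=z(\{o\})\in[0,1]$. Both $z+(1-\lambda)x$ and $(x-z)+\lambda x$ are feasible, and their midpoint is $x$. Hence both equal $x$. □

Next we turn a circulation into a rule for moving a particle.

**Lemma 3** *For every circulation $x$ there is a Markov kernel $K$ on $S$ such that $xK=x$ and, for $x$-almost every $p$, the measure $K(p,\cdot)$ is concentrated on states that follow $p$.*

*Proof* From a state that arrives at $v$ at time $\alpha$, move as follows.

1. Draw $u$ uniformly from the level set $\{u:\hat A_v(u)=\alpha\}$.
2. Put $\beta:=\hat D_v(u)$.
3. Draw an arc $e$ out of $v$ with probability $\frac{dx_e}{dD_v}(\beta)$, and go to $(e,\beta)$.

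Here we fix Borel versions of the Radon–Nikodym derivatives. They sum to 1 for $D_v$-almost every $\beta$. If a step is undefined or leads outside $S$, go to $o$.

Apply this rule to the restriction of $x$ to the arcs into $v$. Then $\alpha$ has distribution $A_v$. By Appendix A, $u$ has Lebesgue distribution on $(0,m_v)$, and so $\beta$ has distribution $D_v$. Hence $(e,\beta)$ is distributed as the restriction of $x$ to the arcs out of $v$, and the exceptional move has measure zero. Summing over $v$ gives $xK=x$. Finally, $\alpha\le\beta$ by (1). □

**Lemma 4** *For every feasible solution $x$ of* (LPM) *there is a random dynamic $s$-$t$-walk $W$ such that $x-\mathbb E[\chi^W]$ is a circulation.*

*Proof* Let $Z_0=o,Z_1,Z_2,\dots$ be the Markov chain with the kernel $K$ of Lemma 3. Let $N\le\infty$ be the first index $n\ge1$ with $Z_n=o$, and put

$$\sigma_n(B):=\sum_{k=0}^n\mathbb P(Z_k\in B,\ k<N).$$

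Then $\sigma_0=\delta_o\le x$, and

$$\sigma_{n+1}=\delta_o+(\sigma_nK)|_{S\setminus\{o\}},\qquad x=\delta_o+(xK)|_{S\setminus\{o\}}.\tag{2}$$

By induction $\sigma_n\le x$, so $\sigma_n$ increases to a measure $\sigma\le x$. It follows that $\mathbb E[N]=\sigma(S)<\infty$. It also follows that, before step $N$, the chain almost surely avoids the exceptional $x$-null set of Lemma 3. Thus $Z_0\to\dots\to Z_N$ is almost surely a dynamic $s$-$t$-walk $W$, and $\mathbb E[\chi^W]=\sigma$.

Passing to the limit in (2) shows that $\sigma$ and $\sigma K$ agree outside $o$. They have the same finite mass, so they are equal. Hence $z:=x-\sigma$ satisfies $0\le z\le x$ and $zK=z$.

Fix $v$ and $\theta$. Let $L$ be the set of states that leave $v$ by time $\theta$, and $L'$ the set of states that arrive at $v$ by time $\theta$. A state in $L$ can follow only states in $L'$. Therefore $z(L)=(zK)(L)\le z(L')$, which says that $z$ is a circulation. □

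**Theorem 1** *For arbitrary real transit times, $P\mapsto\chi^P$ is a cost-preserving bijection from the dynamic $s$-$t$-paths onto the extreme points of* (LPM).

*Proof* By Lemma 1, it remains to show that an extreme point $x$ comes from a path. Take $W$ from Lemma 4. For every event $H$, both $\mathbb E[\chi^W\mathbf 1_H]$ and

$$x-\mathbb E[\chi^W\mathbf 1_H]=\bigl(x-\mathbb E[\chi^W]\bigr)+\mathbb E[\chi^W\mathbf 1_{H^c}]$$

are circulations. Lemma 2 gives $\mathbb E[\chi^W\mathbf 1_H]=\mathbb P(H)\,x$. Since $H$ is arbitrary, $\chi^W(B)=x(B)$ almost surely for each Borel set $B$. Using the countably many sets $\{e\}\times(-\infty,r]$ with $e\in E$ and $r\in\mathbb Q$, we conclude that $\chi^W=x$ almost surely. Fix a walk $P$ with $\chi^P=x$.

Suppose that two stays $i<j$ of $P$ at the same node intersect. Then $p_{i-1}\to p_j$ and $p_{j-1}\to p_i$. So the closed chain of $P$ splits into two closed chains, one of which is $p_i\to\dots\to p_{j-1}\to p_i$. The circulation of this chain is nonzero and has no mass at $o$, contradicting Lemma 2. Hence $P$ is a path. □

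## 4 Duality theory

### 4.1 Dual formulation

We now work in the setting of [4, Section 4]. As there, waiting costs are taken to be zero, having been absorbed into the arc costs.¹

A function on $[a,b]$ is *piecewise analytic* if there is a partition $a=\theta_0<\dots<\theta_m=b$ such that, on each $[\theta_{k-1},\theta_k)$, it agrees with a function analytic on a neighborhood of $[\theta_{k-1},\theta_k]$. Such a function is bounded and right continuous.

**Assumption 1** *No dynamic cycle has negative cost.*

**Assumption 2** *Each node $v$ has a bounded time window $T_v=[a_v,b_v]$, with $0\in T_s$ and $\Theta\in T_t$. Some dynamic $s$-$t$-path respects the windows.*

From now on, all stays of paths and cycles must lie in the windows, including in Assumption 1. For $e=(v,w)\in E$, the measure $x_e$ in (LPM) must be concentrated on $T_e:=T_v\cap(T_w-\tau_e)$. This only shrinks the feasible region, so Lemma 1 remains valid.

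**Assumption 3** *Each $c_e$ is piecewise analytic and lower semi-continuous on $T_e$.*

**Assumption 4** *The transit times $\tau_e$, $e\in E$, are rational.*

The dual problem is²

$$\begin{aligned}\max\quad&\pi_s(0)-\pi_t(\Theta)\\ \text{s.t.}\quad&\pi_v(\theta)-\pi_w(\theta+\tau_e)\le c_e(\theta)&&\forall e=(v,w)\in E,\ \theta\in T_e,\\ &\pi_v\text{ nondecreasing and right continuous on }T_v&&\forall v\in V.\end{aligned}\tag{LPM*}$$

**Lemma 5 (Weak duality)** *Under Assumptions 2 and 3, if $x$ is feasible for* (LPM) *and $\pi$ is feasible for* (LPM\*), *then $\pi_s(0)-\pi_t(\Theta)\le\operatorname{cost}(x)$.*

*Proof* The measures $A_v$ and $D_v$ are concentrated on $T_v$. By (1) and the monotonicity of $\pi_v$,

$$\int\pi_v\,d(D_v-A_v)=\int_0^{m_v}\bigl(\pi_v(\hat D_v(u))-\pi_v(\hat A_v(u))\bigr)\,du\ge0 .$$

Summing over $v$ and collecting the terms of each arc, including $e_0$, yields

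$$\pi_s(0)-\pi_t(\Theta)\le\sum_{e=(v,w)\in E}\int\bigl(\pi_v(\theta)-\pi_w(\theta+\tau_e)\bigr)\,dx_e\le\operatorname{cost}(x).\qquad\square$$

---

¹ If $C_v$ is an antiderivative of $c_v$, then $\int c_vY_v\,d\theta=\int C_v\,d(D_v-A_v)$. So one replaces $c_e(\theta)$ by $c_e(\theta)+C_v(\theta)-C_w(\theta+\tau_e)$ for $e=(v,w)$, which changes the objective only by a constant. The assumptions refer to the resulting arc costs.

² In [4] the range of $\theta$ is written as $[a_v,b_w-\tau_e]$. The set $T_e$ is the part of this interval on which both potentials are defined.

---

### 4.2 Strong duality

Assumptions 1–4 hold throughout this subsection. Fix $h>0$ with $\tau_e\in h\mathbb Z$ for all $e\in E$.

A *route* from $v$ to $w$ is a walk $Q=(e_1,\dots,e_k)$ in $G$ which, when traveled without waiting, never visits the same node twice at the same time. This property does not depend on the starting time. Let $\tau_Q$ be the total transit time of $Q$. Let $T_Q$ be the set of arrival times at $w$ for which the trip respects all windows. It is a compact interval, and we discard routes for which it is empty. The cost of the trip that arrives at time $\theta\in T_Q$ is

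$$c_Q(\theta):=\sum_{i=1}^kc_{e_i}(\theta-\tau_{e_i}-\dots-\tau_{e_k}).$$

This function is piecewise analytic and lower semi-continuous. At each node $w$ we include the *empty route*, with $\tau_Q=0$, $T_Q=T_w$ and $c_Q=0$.

A route visits a node $v$ at most $1+(b_v-a_v)/h$ times, so there are finitely many routes. Let $F$ consist of

- the times $0$ and $\Theta$,
- the endpoints of every $T_Q$ and the breakpoints of every $c_Q$,
- the zeros of the derivative of every nonconstant analytic piece of every $c_Q$, within the closed interval of that piece.

The set $F$ is finite, because each piece is analytic on a neighborhood of a compact interval.

Define the *grid* $\Gamma:=F+h\mathbb Z$. A *cell* is an interval $[\gamma,\gamma')$ between consecutive grid points. By construction:

> **(M)** If $T_Q$ contains an interior point of a cell $[\gamma,\gamma')$, then it contains $[\gamma,\gamma']$. Moreover, $c_Q$ is monotone on the cell and agrees there with a function analytic on a neighborhood of $[\gamma,\gamma']$.

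Write $\lfloor\theta\rfloor$ for the largest grid point not exceeding $\theta$. Rounding down preserves order and maps each $T_Q$ into itself. Since $\Gamma$ has period $h$, we also have

$$\lfloor\theta+\tau_e\rfloor=\lfloor\theta\rfloor+\tau_e\qquad\forall e\in E.\tag{3}$$

We first solve the problem on the grid. For this we use static shortest path duality [1] in the following form. Suppose a finite network has no negative cycle and contains a path from $r$ to $r'$. Then there are real node labels $d$ and a simple $r$-$r'$-path such that $d(\text{head})-d(\text{tail})$ is at most the cost of every arc, with equality along the path. (Add very expensive arcs from $r$ to all other nodes and take distances from $r$.)

**Lemma 6** *There are a dynamic $s$-$t$-path $P$ and nonincreasing functions $d_v:\Gamma\cap T_v\to\mathbb R$ such that*

$$\operatorname{cost}(P)=d_t(\Theta)-d_s(0)\tag{4}$$

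*and, for every route $Q$ from $v$ to $w$,*

$$d_w(\gamma)\le d_v(\gamma-\tau_Q)+c_Q(\gamma)\qquad\forall\gamma\in\Gamma\cap T_Q.\tag{5}$$

*Proof* Form the finite network with nodes $(v,\gamma)$, where $\gamma\in\Gamma\cap T_v$. Join each copy of $v$ to the next later copy by a waiting arc of cost 0. For $e=(v,w)\in E$ and $\gamma\in\Gamma\cap T_e$, add a transit arc from $(v,\gamma)$ to $(w,\gamma+\tau_e)$ of cost $c_e(\gamma)$.

A walk in this network is a dynamic walk of the same cost whose stays have endpoints in $\Gamma$. Two such stays that intersect share a grid point. Hence a simple path in the network is a dynamic path. Likewise, a simple cycle, started with one of its transit arcs, is a dynamic cycle. So the network has no negative cycle.

Round down all times of the path given by Assumption 2. By (3), the result is a walk from $(s,0)$ to $(t,\Theta)$ in the network. Static duality now gives $P$ and $d$ satisfying (4). The waiting arcs show that each $d_v$ is nonincreasing. Summing the arc inequalities along $Q$ gives (5). □

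We extend the labels to all times by waiting from the preceding grid point and then traveling along a single route. For a route $Q$ from $v$ to $w$ and $\theta\in T_Q$, put

$$f_Q(\theta):=d_v(\lfloor\theta\rfloor-\tau_Q)+c_Q(\theta).$$

This is defined because $\lfloor\theta\rfloor\in T_Q$. For $\theta\in T_w$, let

$$\bar d_w(\theta):=\min\{f_Q(\theta): Q\text{ is a route ending at }w\text{ with }\theta\in T_Q\}.\tag{6}$$

The empty route contributes $d_w(\lfloor\theta\rfloor)$. Together with (5), this shows that $\bar d_w=d_w$ on the grid.

**Lemma 7** *For all $e=(v,w)\in E$ and $\theta\in T_e$, we have $\bar d_w(\theta+\tau_e)\le\bar d_v(\theta)+c_e(\theta)$.*

*Proof* Let $Q$ attain the minimum defining $\bar d_v(\theta)$, and append $e$ to it. If the trip along $Q$ has already visited $w$ at time $\theta+\tau_e$, delete everything after that visit. The deleted part is a dynamic cycle, so its cost is nonnegative.

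In either case we obtain a route $Q'$ to $w$, with the same first node as $Q$, such that

$$\tau_{Q'}=\tau_Q+\tau_e,\qquad\theta+\tau_e\in T_{Q'},\qquad c_{Q'}(\theta+\tau_e)\le c_Q(\theta)+c_e(\theta).$$

By (3), $f_{Q'}(\theta+\tau_e)$ and $f_Q(\theta)$ use the same grid label. Hence $f_{Q'}(\theta+\tau_e)\le f_Q(\theta)+c_e(\theta)$. □

**Lemma 8** *Each $\bar d_w$ is nonincreasing and piecewise analytic on $T_w$.*

*Proof* The window $T_w$ consists of finitely many cells and its right endpoint. Fix one of these cells, $[\gamma,\gamma')$. Let $\mathcal R$ be the set of routes $Q$ ending at $w$ such that $[\gamma,\gamma']\subseteq T_Q$ and $f_Q$ is nonincreasing on the cell. It contains the empty route, whose value on the cell is the constant $d_w(\gamma)$.

Consider any other route $Q$ that occurs in (6) at a point $\theta$ of the cell. By (M), either $\theta=\gamma$ or $f_Q$ is nondecreasing on the cell. In both cases (5) gives $f_Q(\theta)\ge f_Q(\gamma)\ge d_w(\gamma)$, so $Q$ does no better than the empty route. Therefore

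$$\bar d_w=\min_{Q\in\mathcal R}f_Q\qquad\text{on }[\gamma,\gamma').$$

This minimum is nonincreasing. It is also piecewise analytic, because two functions analytic on a neighborhood of $[\gamma,\gamma']$ agree either on all of this interval or at only finitely many of its points.

It remains to exclude an upward jump at $\gamma'$. Let $Q\in\mathcal R$ start at $v$. Using in turn the lower semi-continuity of $c_Q$, the monotonicity of $d_v$, and (5), we get

$$\lim_{\theta\uparrow\gamma'}f_Q(\theta)\ \ge\ d_v(\gamma-\tau_Q)+c_Q(\gamma')\ \ge\ d_v(\gamma'-\tau_Q)+c_Q(\gamma')\ \ge\ d_w(\gamma')=\bar d_w(\gamma').\qquad\square$$

**Theorem 2 (Strong duality)** *Under Assumptions 1–4, there are an extreme point $x$ of* (LPM) *and a piecewise analytic feasible solution $\pi$ of* (LPM\*) *with*

$$\operatorname{cost}(x)=\pi_s(0)-\pi_t(\Theta).$$

*Both are optimal, and $x$ is the incidence vector of a dynamic shortest $s$-$t$-path.*

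*Proof* Take $P$ from Lemma 6, and put $x:=\chi^P$ and $\pi:=-\bar d$. By Lemma 1, $x$ is an extreme point. By Lemmas 7 and 8, $\pi$ is piecewise analytic, hence right continuous, and satisfies the remaining dual constraints. Since $0$ and $\Theta$ are grid points, (4) gives

$$\operatorname{cost}(x)=d_t(\Theta)-d_s(0)=\pi_s(0)-\pi_t(\Theta).$$

Lemma 5 shows that both solutions are optimal. Every dynamic $s$-$t$-path gives a feasible solution of the same cost, so $P$ is a shortest one. □

## A Preliminaries on measure theory

Let $\mu$ be a finite nonnegative Borel measure on $\mathbb R$ of mass $m$, and put $F_\mu(\theta):=\mu((-\infty,\theta])$. The *quantile function* of $\mu$ is

$$\hat\mu(u):=\min\{\theta:F_\mu(\theta)\ge u\},\qquad 0<u<m.$$

We use two standard facts (see, e.g., [12]), in which distributions need not have mass 1.

1. *If $u$ has Lebesgue distribution on $(0,m)$, then $\hat\mu(u)$ has distribution $\mu$.* This holds because $\hat\mu(u)\le\theta$ is equivalent to $u\le F_\mu(\theta)$.

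2. *If $\theta$ has distribution $\mu$ and $u$ is drawn uniformly from the level set $\{\hat\mu=\theta\}$, then $u$ has Lebesgue distribution on $(0,m)$.* A nonempty level set is an interval with endpoints $F_\mu(\theta-)$ and $F_\mu(\theta)$, possibly a single point. Only countably many have positive length. By the first fact, the procedure amounts to taking a Lebesgue distributed point and redrawing it uniformly within its own level set. This preserves Lebesgue measure.

A *Markov kernel* $K$ on $S$ assigns to each $p\in S$ a probability measure $K(p,\cdot)$ that depends measurably on $p$. It acts on measures by $(\mu K)(B):=\int K(p,B)\,d\mu(p)$. This action is linear and preserves order, total mass and increasing limits.
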